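\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\title{A short proof of global convergence for\\ nonmonotone trust-region methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the global convergence theorem for the two nonmonotone trust-region methods of Ahookhosh and Ghaderi: the gradients tend to zero, and no limit point is a local maximizer. One telescoping sum shows that the radii are summable wherever the gradient stays away from zero throughout the memory window. This makes it unnecessary to prove that the function values converge, which is the hard step of the usual argument. The original proof uses two hypotheses that its statement omits, a bound on the step and uniform continuity of the gradient. Two examples show that the theorem is false without either of them.
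\end{abstract}

% ################################################
\section{Introduction}
We are concerned with the problem
\begin{equation}\label{e.prob}
\begin{array}{ll}
\textrm{minimize} & f(x)\\
\textrm{subject to} & x\in\mathbb{R}^n,
\end{array}
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ has a continuous gradient $g$. At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$.

\medskip\noindent
{\bf Motivation \& history.}
A nonmonotone method compares a trial value with a reference value $T_k\ge f_k$, so that the objective may rise from one iterate to the next. The classical choice, introduced for line searches in 1986 by {\sc Grippo} et al.\ \cite{GriLL}, is
\begin{equation}\label{e.F}
F_k:=\max\{f_j \mid \max\{0,k-N\}\le j\le k\},
\end{equation}
where $N$ is a fixed memory length. {\sc Deng} et al.\ \cite{DenXZ} carried the idea over to trust regions in 1993. {\sc Toint} \cite{Toi} analysed a different acceptance test, which accumulates the predicted reductions since a reference iteration. In 2015, {\sc Ahookhosh \& Ghaderi} \cite{AhoG} proposed two reference values built from convex combinations of recent function values. Their main result \cite[Theorems 10 and 11]{AhoG} is that $\|g_k\|\to0$ and that no limit point is a local maximizer.

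Their proof depends on the equality $\lim f_k=\lim F_k$, which is imported from {\sc Ahookhosh \& Amini} \cite{AhoA}. It then shows that very successful iterations recur, and that the method is eventually monotone wherever the gradient is large. The usual route to the imported equality is the induction of \cite{GriLL}, which moves backwards from the index attaining (\ref{e.F}) and controls steps and function values in turn. This induction is still used in the recent analyses of max-type methods by {\sc Liu} et al.\ \cite[Lemma 3.7]{LiuMS} and {\sc Jia \& Wang} \cite[Proposition 4.1]{JiaW}.

\medskip\noindent
{\bf Content.}
We prove the theorem without any of these three steps. In $N+1$ iterations, $F_k$ falls by a fixed fraction of the smallest predicted reduction. In the same window the radius grows by at most a fixed factor, and a very small gradient cannot become large. Hence the radii are summable over the iterations with $\|g_k\|\ge\varepsilon$, and the proof ends as it does for a monotone method.

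Each ingredient has a precedent. {\sc Dai} \cite{Dai} analysed nonmonotone line searches with a Lipschitz gradient by combining the decrease of the maximum over a block with a comparison of the gradients inside the block. {\sc Ding} et al.\ \cite{DinTV} use the bounded growth of the step size over the window in their complexity analysis of nonmonotone direct search. These two works are the closest to ours. The passage from summable radii to convergence follows the monotone theory of {\sc Powell} \cite{Pow} and {\sc Thomas} \cite{Tho}; see also \cite{ConGT}. The argument about maximizers is adapted from \cite{GriLL}. Our contribution is to combine these ideas into a proof that needs no Lipschitz constant and no outside result.

Section 2 recalls the methods, and Section 3 contains the proof. Section 4 shows that the hypotheses are needed, and Section 5 concludes.

% ################################################
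\section{Nonmonotone terms and algorithm}
Let $N\ge1$, $\eta_k\in[0,1)$, and $m=\min\{k,N\}$. Both terms of \cite{AhoG} are built from the convex combination
\[
\overline T_k:=\sum_{i=0}^{m-1}\eta_{k-1}\cdots\eta_{k-i}\,(1-\eta_{k-i-1})\,f_{k-i}+\eta_{k-1}\cdots\eta_{k-m}\,f_{k-m},
\]
where empty products equal $1$. Both have $T_0=f_0$ and $T_k=\max\{\overline T_k,f_k\}$ for $k\ge N$. For $0<k<N$, the first is $T_k=f_k+\eta_{k-1}(\overline T_k-f_k)$ and the second is $T_k=F_k$.

For a symmetric matrix $B_k$, the model and its predicted reduction are
\[
q_k(d):=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad p_k(d):=f_k-q_k(d).
\]
A {\bf\emph{trial step}} for the radius $\delta$ is a vector $d$ satisfying the sufficient reduction condition
\begin{equation}\label{e.cauchy}
\|d\|\le\delta,\qquad p_k(d)\ge\beta\|g_k\|\min\Big\{\delta,\frac{\|g_k\|}{\|B_k\|}\Big\},
\end{equation}
where $\beta\in(0,1)$ is fixed and the quotient is $+\infty$ if $B_k=0$. We use the Euclidean norm; another norm changes only constants.

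\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$x_0$, $B_0$; $0<\mu_1<1$, $\mu_2\ge\mu_1$, $0<\rho_1<1\le\rho_2$;}
$\Delta_0\leftarrow\|g_0\|$;~ $k\leftarrow0$\;
\While{$g_k\ne0$}{
  $\delta_k\leftarrow\Delta_k$;~ compute a trial step $d_k$ for $\delta_k$\;
  \While{$T_k-f(x_k+d_k)<\mu_1p_k(d_k)$}{
    $\delta_k\leftarrow\rho_1\delta_k$;~ compute a trial step $d_k$ for $\delta_k$\;
  }
  $x_{k+1}\leftarrow x_k+d_k$\;
  $\Delta_{k+1}\leftarrow\rho_2\delta_k$ if $T_k-f_{k+1}\ge\mu_2p_k(d_k)$, and $\Delta_{k+1}\leftarrow\delta_k$ otherwise\;
  form $B_{k+1}$ and $T_{k+1}$;~ $k\leftarrow k+1$\;
}
\caption{{\bf NMTR} (\cite[Algorithm 2]{AhoG} with zero tolerance and no iteration limit)}
\end{algorithm}

Lines 4--6 of Algorithm 1 are the {\bf\emph{inner cycle}}. The values $\mu_1=1$ and $\rho_1=1$ are excluded because this cycle need not end for them. We assume that $g_k\neq0$ for all $k$, since otherwise the algorithm stops at a stationary point. From now on, $\delta_k$ and $d_k$ are the accepted radius and step, and $p_k:=p_k(d_k)>0$. The first radius tried in iteration $k$ is $\Delta_k$, and
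\begin{equation}\label{e.rad}
\delta_k\le\Delta_k,\qquad \delta_k\le\Delta_{k+1}\le\rho_2\delta_k.
\end{equation}

The proof of the main theorem uses only one property of the nonmonotone terms:
\begin{equation}\label{e.T}
f_k\le T_k\le F_k.
\end{equation}
This is immediate from the definitions, except for the lower bound on the first term when $k<N$. There it follows from $f_k\le\overline T_k$, which holds by induction. Indeed, $f_k\le\overline T_k$ gives $f_{k+1}\le T_k\le\overline T_k$, and so $\overline T_{k+1}=(1-\eta_k)f_{k+1}+\eta_k\overline T_k\ge f_{k+1}$.

% ################################################
\section{Convergence analysis}
Throughout this section $\{x_k\}$ is generated by Algorithm 1. The first three assumptions below are the standing assumptions of \cite[Section 3]{AhoG}.

\medskip\noindent
{\bf (H1)} $f$ is continuously differentiable, and bounded below on $L(x_0)=\{x\mid f(x)\le f_0\}$.\\
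{\bf (H2)} $\|B_k\|\le M$ for some $M>0$ and all $k$.\\
{\bf (H3)} $\|d_k\|\le c\|g_k\|$ for some $c>0$ and all $k$.\\
{\bf (U)} $g$ is uniformly continuous on the set of iterates.

\medskip
Condition (U) is automatic if the iterates are bounded or if $g$ is Lipschitz on $L(x_0)$. The statement of \cite[Theorem 11]{AhoG} names only (H1) and (H2). Its proof, however, uses (H3) through Corollary 8 of that paper, and it uses (U) to obtain equation (37) there. Section 4 shows that the statement is false if either is left out.

\subsection{Global convergence}
The first lemma is the standard fact that short steps are accepted near a nonstationary point. With $\bar x=x_k$, it shows that the inner cycle is finite.

\begin{lem}\label{l.acc}
Suppose that (H1) and (H2) hold and $g(\bar x)\ne0$. Then there is $r>0$ such that, whenever $\|x_k-\bar x\|\le r$, every trial step $d$ for a radius $\delta\le r$ is accepted.
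\end{lem}

\begin{proof}
Let $\varepsilon=\|g(\bar x)\|/2$. If $r$ is small, then $\|g_k\|\ge\varepsilon$ and $\delta\le\varepsilon/M$, so $p_k(d)\ge\beta\varepsilon\delta$. By the mean value theorem and the continuity of $g$ at $\bar x$, a small $r$ also gives
\[
f(x_k+d)-q_k(d)\le\delta\Big(\max_{0\le t\le1}\|g(x_k+td)-g_k\|+\tfrac12M\delta\Big)\le(1-\mu_1)\beta\varepsilon\delta\le(1-\mu_1)p_k(d).
\]
Hence $f(x_k+d)\le f_k-\mu_1p_k(d)\le T_k-\mu_1p_k(d)$.
\end{proof}

The second lemma deals with the nonmonotonicity. For $k\ge N$, let
\[
\gamma_k:=\min_{k-N\le j\le k}\|g_j\|.
\]

\begin{lem}\label{l.sum}
Suppose that (H1) and (H2) hold. Then $\{F_k\}$ is nonincreasing and bounded below,
\begin{equation}\label{e.win}
F_{k-N}-F_{k+1}\ge\mu_1\min_{k-N\le j\le k}p_j>0\qquad(k\ge N),
\end{equation}
and $\sum_{k:\,\gamma_k\ge\varepsilon}\delta_k<\infty$ for every $\varepsilon>0$.
\end{lem}

\begin{proof}
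The acceptance test and (\ref{e.T}) give $f_{j+1}\le F_j-\mu_1p_j$. Thus $\{F_k\}$ is nonincreasing, the iterates stay in $L(x_0)$, and $\{F_k\}$ is bounded below. Taking the maximum of the same inequality over $j=k-N,\dots,k$ gives (\ref{e.win}). For these $j$, (\ref{e.rad}) gives $\delta_j\ge\rho_2^{-N}\delta_k$. So if $\gamma_k\ge\varepsilon$, then (\ref{e.cauchy}) and (\ref{e.win}) yield
\[
F_{k-N}-F_{k+1}\ge\mu_1\beta\varepsilon\min\{\rho_2^{-N}\delta_k,\ \varepsilon/M\}.
\]
The sum of the left-hand sides over all $k\ge N$ telescopes and is at most $(N+1)(F_0-\inf_kF_k)$. Hence these minima are summable over $\{k\mid\gamma_k\ge\varepsilon\}$. Only finitely many of them can equal $\varepsilon/M$, and the claim follows.
\end{proof}

We can now prove Theorems 10 and 11 of \cite{AhoG}.

\begin{thm}\label{t.inf}
Suppose that (H1) and (H2) hold. Then $\liminf_{k\to\infty}\|g_k\|=0$.
\end{thm}

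\begin{proof}
Otherwise Lemma \ref{l.sum} gives $\sum_k\delta_k<\infty$. Then $x_k$ converges to a point $\bar x$ with $g(\bar x)\ne0$, and $\Delta_k\to0$ by (\ref{e.rad}). By Lemma \ref{l.acc}, the first trial step is accepted for all large $k$. For these $k$ we have $\delta_k=\Delta_k\ge\delta_{k-1}>0$, contradicting $\delta_k\to0$.
\end{proof}

\begin{thm}\label{t.main}
Suppose that (H1)--(H3) hold. Then\\
(i) $\lim_{k\to\infty}\|g_k\|=0$, provided that (U) holds;\\
(ii) no limit point of $\{x_k\}$ is a local maximizer of $f$.
\end{thm}

\begin{proof}
(i) For each $\varepsilon>0$, choose $r(\varepsilon)>0$ such that $\|x_i-x_j\|\le r(\varepsilon)$ implies $\|g_i-g_j\|\le\varepsilon/2$. Then
\begin{equation}\label{e.back}
\|g_{j+1}\|\ge\varepsilon\quad\Longrightarrow\quad\|g_j\|\ge\min\{\varepsilon/2,\ r(\varepsilon)/c\},
\end{equation}
because either $\|d_j\|\le r(\varepsilon)$, or $c\|g_j\|\ge\|d_j\|>r(\varepsilon)$. Now fix $\varepsilon$. Applying (\ref{e.back}) $N$ times, we find $\varepsilon'>0$ such that $\gamma_k\ge\varepsilon'$ whenever $k\ge N$ and $\|g_k\|\ge\varepsilon$. By Lemma \ref{l.sum},
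\begin{equation}\label{e.sum}
\sum_{j:\,\|g_j\|\ge\varepsilon}\delta_j<\infty.
\end{equation}
Let $k$ be so large that the terms with $j\ge k$ add up to at most $r(\varepsilon)$. By Theorem \ref{t.inf}, there is a first index $l\ge k$ with $\|g_l\|<\varepsilon$. Then $\|x_l-x_k\|\le\sum_{j=k}^{l-1}\delta_j\le r(\varepsilon)$, so $\|g_k\|<3\varepsilon/2$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) Suppose that $x_{k_i}\to x^*$, a local maximizer. Since $g(x^*)=0$, (H3) gives $x_{k_i+1}\to x^*$, and likewise $x_{k_i+j}\to x^*$ for $j=2,\dots,N$. Hence $F_{k_i+N}\to f(x^*)$, and $F_{k_i+N}\le f(x^*)$ for large $i$. The nonincreasing sequence $\{F_k\}$ therefore reaches its limit and is eventually constant, contradicting (\ref{e.win}).
\end{proof}

\subsection{Further consequences}
The main theorem is now proved. The same estimates show what remains true when (U) or (H3) is dropped. Part (ii) below covers the weights used in the experiments of \cite{AhoG}. The localization in (i) and the recursion in (ii) have counterparts in \cite[Propositions 4.1 and 5.1]{JiaW}.

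\begin{cor}\label{c.more}
Suppose that (H1) and (H2) hold.\\
(i) If (H3) holds, then every limit point of $\{x_k\}$ is stationary.\\
(ii) If (U) holds and $\eta:=\sup_k\eta_k<1$, then $\|g_k\|\to0$.
\end{cor}

\begin{proof}
(i) By (\ref{e.cauchy}), (H3), and the acceptance test,
\[
\frac{\beta}{c}\min\Big\{1,\frac1{cM}\Big\}\|d_k\|^2\le p_k\le\frac{f_0-\inf_jf_j}{\mu_1},
\]
so $\|d_k\|\le D$ for some constant $D$. Suppose that $\|g\|\ge\varepsilon>0$ on a closed ball $V$ of radius $2s$ centred at a limit point $x^*$. If $k\ge N$ and $x_k\in V$, then $x_{k-N},\dots,x_k$ lie in the concentric closed ball of radius $2s+ND$, where $g$ is uniformly continuous. The derivation of (\ref{e.sum}) therefore gives $\sum_{j:\,x_j\in V}\delta_j<\infty$. Choose $k$ such that $\|x_k-x^*\|\le s$ and the terms with $j\ge k$ add up to at most $s$. By induction, all later iterates lie in $V$, contradicting Theorem \ref{t.inf}.

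(ii) For $j>k\ge N$ we have $T_j\le(1-\eta)f_j+\eta F_k$, and thus $F_k-f_{j+1}\ge(1-\eta)(F_k-f_j)$. Starting from $F_k-f_{k+1}\ge\mu_1p_k$, we obtain $F_k-F_{k+N+1}\ge(1-\eta)^N\mu_1p_k$. Hence $\sum_kp_k<\infty$, and (\ref{e.cauchy}) gives (\ref{e.sum}). The rest of the proof of Theorem \ref{t.main}(i) does not use (H3).
\end{proof}

Inequality (\ref{e.win}) also gives the second-order conclusion of \cite[Theorem 12]{AhoG}. Our hypotheses differ from the printed ones. We add bounded iterates and a link between $B_k$ and the Hessian, and we correct the sign in the curvature condition.

\begin{cor}\label{c.second}
Suppose that (H1) and (H2) hold, $f$ is twice continuously differentiable, $\{x_k\}$ is bounded, and $\|B_k-\nabla^2f(x_k)\|\to0$. Suppose also that, for some $c_3>0$, every trial step $d$ computed for a radius $\delta$ satisfies $p_k(d)\ge-c_3\lambda_{\min}(B_k)\delta^2$. Then $\nabla^2f$ is positive semidefinite at some limit point of $\{x_k\}$.
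\end{cor}

\begin{proof}
Otherwise, by compactness, there is $\lambda>0$ with $\lambda_{\min}(B_k)\le-\lambda$ for all large $k$. Then (\ref{e.rad}) and (\ref{e.win}) give $F_{k-N}-F_{k+1}\ge\mu_1c_3\lambda\rho_2^{-2N}\delta_k^2$ for large $k$, so $\delta_k\to0$ and $\Delta_k\to0$. The first trial step $d$ satisfies $p_k(d)\ge c_3\lambda\Delta_k^2$, while $f(x_k+d)-q_k(d)=o(\Delta_k^2)$ by Taylor's theorem. It is therefore accepted for all large $k$, so $\delta_k\ge\delta_{k-1}$, a contradiction.
\end{proof}

% ################################################
\section{Two counterexamples}
In both examples $n=N=1$, so the two nonmonotone terms coincide. We take $\mu_1=0.05$, $\mu_2=0.9$, $\rho_1=2/3$, and any $\rho_2\ge1$. Each trial step minimizes $q_k$ exactly over the trust region and satisfies (\ref{e.cauchy}) with $\beta=1/2$.

\begin{exam}[Without (H3), both parts of Theorem \ref{t.main} fail]
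Let $f$ be smooth with compact support, and $f(x)=x^4-x^2$ on $[-1,4]$. For $i\ge0$, put $v_i=2^{-i-1}$ and
\[
x_{2i}=2+2v_i,\qquad x_{2i+1}=v_i,\qquad \eta_{2i}=\eta_{2i+1}=1-v_i/4.
\]
The steps are $d_{2i}=-(2+v_i)$ and $d_{2i+1}=2$. The gradients satisfy $28\le g_{2i}\le102$ and $-2v_i<g_{2i+1}<0$. Set $B_k=-g_k/d_k\in(0,51]$. Then $d_k$ is the unconstrained minimizer of $q_k$, with $p_k=|g_kd_k|/2$ and $|d_k|\le5/2<102=\Delta_0$. So Algorithm 1 generates this sequence, provided that every step passes the acceptance test.

For even indices,
\[
T_{2i}-f_{2i+1}\ge f_{2i}-f_{2i+1}>12>0.05\cdot127.5\ge\mu_1p_{2i}.
\]
For odd indices, we use $f_{2i}-f_{2i+2}\ge28v_i$ and $f_{2i}-f_{2i+1}<73$ to get
\[
T_{2i+1}-f_{2i+2}\ge(f_{2i}-f_{2i+2})-\frac{v_i}{4}(f_{2i}-f_{2i+1})>9v_i>p_{2i+1}.
\]
Conditions (H1), (H2), and (U) hold. Yet $g_{2i}\to28$, and $x_{2i+1}$ tends to the strict local maximizer $0$.
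\end{exam}

\begin{exam}[Without (U), Theorem \ref{t.main}(i) fails]
Take $\eta_k=0$ and $B_k=0$, so that $T_k=f_k$. For $i\ge0$, let stage $i$ consist of the $2^i$ indices $k$ with $2^i\le k+1<2^{i+1}$, and put $s_k=(2/3)^i$ there. Let $a_k=1$ at the first index of each stage, and $a_k=s_k$ at the other indices. Starting from $x_0=0$ and $f(0)=0$, prescribe
\[
x_{k+1}=x_k+s_k,\qquad f(x_{k+1})=f(x_k)-\tfrac12a_ks_k,\qquad f'(x_k)=-a_k.
\]
If $k$ is the first index of a stage $i\ge1$, also prescribe $f=1$ and $f'=0$ at $x_k+\frac32s_k$, the midpoint of $x_{k+1}$ and $x_{k+2}$. Since $\sum_ks_k=\sum_i(4/3)^i=\infty$, these nodes tend to infinity. Define $f$ between consecutive nodes by cubic Hermite interpolation, and let $f(x)=-\sin x$ for $x<0$. Then $f$ is continuously differentiable. It is bounded, because the prescribed slopes and the gaps between nodes are at most $1$ in size, and
\[
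\sum_ka_ks_k\le\sum_i\big((2/3)^i+(8/9)^i\big)<\infty.
\]

At $x_k$, the trial step for a radius $\delta$ is $d=\delta$, and $\Delta_0=1=s_0$. For the radius $s_k$, the actual reduction is half the predicted one, so the step is accepted and the radius is kept. At the start of a stage $i\ge1$, the inherited radius $\frac32s_k$ gives the trial value $1>T_k$, and is reduced to $s_k$. Hence Algorithm 1 generates $\{x_k\}$. Conditions (H1)--(H3) hold, with $c=1$, but $|g_k|=1$ infinitely often.
\end{exam}

% ################################################
\section{Concluding remarks}
Global convergence of the two methods of \cite{AhoG} follows from the window inequality (\ref{e.win}) and the bounded growth of the radius. Theorem \ref{t.inf} holds under (H1) and (H2) alone, and neither of the two further hypotheses of Theorem \ref{t.main} can be removed.

Since these theorems use the reference value only through (\ref{e.T}), they also hold for $T_k=F_k$ and for every convex combination of $F_k$ and $f_k$. They cover the radius rule in the experiments of \cite{AhoG} as well, because that rule satisfies (\ref{e.rad}) and shrinks the radius by at least a fixed factor after each rejection. The local convergence rates in \cite{AhoG} are a separate matter and are not treated here.

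% ################################################
\end{document}
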